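# Funnel Control Under Prioritized Convex Soft Constraints: Sharp Speed and Input Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the speed and input that an uncertain, fully actuated Euler–Lagrange system with $n$ degrees of freedom needs in order to respect a hard constraint and $k$ ranked soft constraints. The constraints are convex in position and Lipschitz in time and position, and the hard set is bounded and uniformly strictly feasible. Otherwise they may conflict in any way. Level $j$ is relaxed just enough to leave a margin $\varepsilon_j$, where $\varepsilon_1\le\dots\le\varepsilon_k\le1$ and $\varepsilon_j:=1$ for $j>k$. From any strictly safe initial position, a causal planner based on convex programs and a model-free feedback maintain the hard constraint and, after a prescribed time, the resulting funnel. The speed is $O(V)$ and the input is $O(V^2/\varepsilon_{n+1})$, where $V=1/(\varepsilon_1\cdots\varepsilon_n)$. For fixed $n,k$ and small margins, both orders are optimal in the worst case, even when the plant and the future constraints are known. Thus each of the first $n$ levels multiplies the cost, while levels beyond $n+1$ affect only the constant. For soft constraints of unit slope, the same law holds with $n-1$ in place of $n$. A second planner respects the priorities up to tolerances $2\varepsilon_j$, with an input bound that is polynomial in $1/\varepsilon_1$ and independent of $k$.

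## I. Introduction

Safety and performance requirements are commonly written as time-varying output constraints. When they cannot all be met, they must be ranked. A vehicle must avoid collisions, should stay in its lane, and should, less urgently, follow its reference. A controller is then expected to give up a requirement only as far as the more important ones force it to.

Funnel control [1] and prescribed performance control [2] enforce time-varying constraints without a model of the plant. Mehdifar, Bechlioulis and Dimarogonas [3] introduced conflicts into this framework, through an online planner that widens a soft funnel when it meets a hard one. Their scheme covers boxes and one soft level, and it restores the soft constraint exponentially. They name more general constraints and exact recovery as open directions. Their later closed-form design [4] admits general sets, but it still has one soft level, and deadlocks can prevent recovery.

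Several ranked levels are the subject of task-priority control [5]–[7] and of optimization-based control with prioritized constraints [8]. These methods use a model and resolve the hierarchy at each state. The resulting laws can be singular or discontinuous where tasks come into conflict [5], [9]. A classical way to loosen a hierarchy is to concede a small margin at each level [10]. For one convex level, the $\varepsilon$-optimal set is Lipschitz in the data, with a constant of order $1/\varepsilon$ [11]. Iterating such an estimate loses a further factor at every level. To our knowledge, it was not known whether this loss is real, or what input a hierarchy actually requires.

This paper answers both questions for convex constraints, with no rank condition on the soft constraints and no dwell time between conflicts. For a common small margin $\varepsilon$ and fixed $n,k$, the optimal worst-case orders are as follows (Theorems 1 and 2).

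| | Lipschitz convex constraints | Unit-slope soft constraints |
|---|---|---|
| Peak speed | $\varepsilon^{-\min\{k,\,n\}}$ | $\varepsilon^{-\min\{k,\,n-1\}}$ |
| Peak input | $\varepsilon^{-\min\{2k,\,2n+1\}}$ | $\varepsilon^{-\min\{2k,\,2n-1\}}$ |

The loss is therefore real at first, and then it stops. A level can amplify the motion of the funnel only by flattening it by a comparable factor, and a set in $\mathbb R^n$ can be flattened in only $n$ independent directions. The controller attaining these orders satisfies a soft constraint exactly whenever the higher levels leave room for its margin. Theorem 3 gives a weaker guarantee with an input bound independent of the number of levels.

The proofs use Robinson's device of moving toward a strictly feasible point [12] and the determinant potential familiar from online learning [13]. The tracking feedback is a standard funnel law [1], [14]. Unlike the designs in [3] and [4], the planner solves optimization problems online.

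## II. Problem Formulation

Consider the Euler–Lagrange system

$$\dot x=v,\qquad M(x)\dot v+H(t,x,v)=u,\qquad x,v,u\in\mathbb R^n, \tag{1}$$

where $H$ collects the Coriolis, gravity, friction and disturbance terms. The state $(x,v)$ is measured. We write $|\cdot|$ for the Euclidean norm and $a^+=\max\{a,0\}$. The workspace is $W=[-1,1]^n$.

**Assumption 1.** The maps $M$ and $H$ are unknown and locally Lipschitz in the state, and $H$ is piecewise continuous in $t$. The matrix $M$ is symmetric positive definite. For some unknown $\bar H$, we have $|H(t,x,v)|\le\bar H(1+|v|^2)$ for all $t\ge0$, $x\in W$ and $v\in\mathbb R^n$.

The hard constraint is $s_0(t,x)<0$. The soft constraints are $s_j(t,x)\le0$, $j=1,\dots,k$, in order of decreasing priority. Several constraints of equal rank are combined by taking their maximum.

**Assumption 2.** Each $s_j:[0,\infty)\times W\to\mathbb R$, $j=0,\dots,k$, is convex in $x$ and satisfies
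$$|s_j(t,x)-s_j(t',x')|\le|t-t'|+|x-x'|.$$
Moreover, $s_0\ge0$ on $\partial W$, and $\min_W s_0(t,\cdot)\le-\sigma$ for all $t$ and a known $\sigma\in(0,1]$.

Other Lipschitz constants and workspace sizes reduce to these by rescaling.

The soft constraints have *unit slope* if each $s_j(t,\cdot)$, $j\ge1$, is a supremum of affine functions with unit gradients. Signed distances to convex sets have this form, as do the interval constraints of [3]. We treat both classes together by setting
$$\nu=n\ \text{ for the general class},\qquad \nu=n-1\ \text{ for the unit-slope class}.$$

Fix margins $0<\varepsilon_1\le\dots\le\varepsilon_k\le1$, and put $\varepsilon_j=1$ for $j>k$. Let $\varphi_0=0$ and $K_0(t)=\{x\in W:s_0(t,x)\le0\}$. For $j=1,\dots,k$ define

$$\begin{aligned}
s_j^*(t)&=\min_{K_{j-1}(t)}s_j(t,\cdot),\qquad \varphi_j(t)=\big(s_j^*(t)+\varepsilon_j\big)^+,\\
K_j(t)&=\{x\in K_{j-1}(t):s_j(t,x)\le\varphi_j(t)\}.
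\end{aligned}\tag{2}$$

These sets are nonempty, compact and convex. We call $F(t)=K_k(t)$ the *prioritized funnel*. The $\varphi_j$ play the role of the modification signals of [3]: each is the least nonnegative relaxation that leaves the margin $\varepsilon_j$. The funnel has two properties.

- *Exact recovery.* If some point of $K_{j-1}(t)$ has $s_j\le-\varepsilon_j$, then $\varphi_j(t)=0$ at that same instant.
- *Priority consistency.* Every $x\in F(t)$ satisfies, for all $j\ge1$ and $y\in K_0(t)$,

$$s_i^+(t,y)\le s_i^+(t,x)\ \text{ for } 1\le i<j\quad\Longrightarrow\quad s_j^+(t,y)\ge s_j^+(t,x)-\varepsilon_j. \tag{3}$$

Indeed, such a $y$ lies in $K_{j-1}(t)$, so $s_j^+(t,x)\le\varphi_j\le(s_j^*)^++\varepsilon_j\le s_j^+(t,y)+\varepsilon_j$.

We call any $x\in K_0(t)$ satisfying (3) *priority consistent*. At such a point, no violation can be reduced by more than its tolerance without worsening a more important one.

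**Problem (prioritized funnel control).** Let $T>0$, and let $x(0)\in W$ satisfy $h_0:=-s_0(0,x(0))>0$. Using only the measured state and the constraints up to the present time, ensure

$$s_0(t,x(t))<0\quad(t\ge0),\qquad s_j(t,x(t))<\varphi_j(t)\quad(t\ge T,\ 1\le j\le k), \tag{4}$$

and determine the least speed and input that this requires.

The answer will be expressed through

$$V=\frac1{\varepsilon_1\cdots\varepsilon_\nu},\qquad U=\frac{V^2}{\varepsilon_{\nu+1}}, \tag{5}$$

where an empty product equals $1$.

**Remark 1.** One cannot ask instead for values close to those of the exact lexicographic optimum. On $K_0=[-1,1]$, take $s_1=2-x\sin t$, $s_2=2+x$ and $s_3=2-x$. The optimum is $x=1$ when $\sin t>0$, and $x=-1$ otherwise. If $s_2$ and $s_3$ may exceed their values there by at most $\varepsilon<1$, then $x(t)$ must jump.

## III. Main Results

We first bound the rate at which the funnel can move and plan a reference inside it. We then track this reference without a model.

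### A. Online Prioritized Funnel Planning

Define the slacks $d_j(t,x)=\varphi_j(t)-s_j(t,x)$, $j=0,\dots,k$. They are concave and $1$-Lipschitz in $x$, and $K_j=\{x\in W:d_0,\dots,d_j\ge0\}$. Set
$$q=k+1,\qquad N=\sqrt{4n+k},\qquad \Lambda=8nq(4N)^kN^n/\sigma .$$

The following lemma is the central estimate.

**Lemma 1.** Under Assumption 2, for each $t\ge0$ there are $c\in F(t)$ and $\Gamma>0$ with the following properties.

(i) For $j=0,\dots,k$ we have $d_j(t,c)\ge1/\Gamma$. If $t'\ge0$ and $\delta:=|t'-t|\le1/\Gamma$, then
$$|d_j(t',x)-d_j(t,x)|\le\delta\,\Gamma\,d_j(t,c)\qquad\text{for all }x\in W. \tag{6}$$

(ii) $\Gamma\le\Lambda V/\varepsilon_{\nu+1}$ and $\Gamma\operatorname{diam}F(t)\le\Lambda V$.

*Proof.* We omit the argument $t$. Put $\mu_0=\sigma$, and $\mu_j=\varphi_j-s_j^*\ge\varepsilon_j$ for $j\ge1$.

***Step 1: construction.*** Let $c_0$ minimize $s_0$ on $W$, and let $\Gamma_0=4/\mu_0$. Suppose that $c_{j-1}\in W$ has $d_i(c_{j-1})>0$ for all $i<j$. For $\eta\le1$ define
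$$Q_j(\eta)=\{y\in W:d_i(y)\ge\eta\,d_i(c_{j-1})\text{ for all }i<j\},\qquad \psi_j(\eta)=\min_{Q_j(\eta)}s_j .$$
The set $Q_j(\eta)$ contains $c_{j-1}$. The function $\psi_j$ is finite, convex and nondecreasing, hence continuous on $(-\infty,1)$, and $\psi_j(0)=s_j^*$.

Let $\eta_j>0$ be the largest $\eta\le1/2$ with $\psi_j(\eta)\le s_j^*+\mu_j/2$. Let $c_j$ minimize $s_j$ on $Q_j(\eta_j)$, and set
$$\Gamma_j=\frac{\Gamma_{j-1}}{\eta_j}+\frac4{\mu_j}. \tag{7}$$
Then
$$d_j(c_j)\ge\mu_j/2,\qquad \Gamma_j\,d_i(c_j)\ge\Gamma_{j-1}\,d_i(c_{j-1})\quad(i<j). \tag{8}$$
In particular, the construction can continue. Take $c=c_k$ and $\Gamma=\Gamma_k$. Since $\Gamma_jd_j(c_j)\ge2$ for every $j$, (8) gives $\Gamma d_j(c)\ge1$.

***Step 2: proof of (6).*** Put $\Delta_i=\delta+|\varphi_i(t')-\varphi_i(t)|$, which bounds $|d_i(t',\cdot)-d_i(t,\cdot)|$ on $W$. We show by induction on $j$ that
$$\Delta_i\le\delta\,\Gamma_j\,d_i(c_j)\qquad\text{for all }i\le j.$$
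For $j=0$ this holds because $\Delta_0=\delta$. In the induction step, the cases $i<j$ follow from (8).

For $i=j$, let $\beta=\delta\Gamma_{j-1}$. By (7), $\beta\le\eta_j\delta\Gamma_j\le\eta_j$. The induction hypothesis gives $Q_j(\beta)\subset K_{j-1}(t')\subset Q_j(-\beta)$, so
$$\psi_j(-\beta)-\delta\le s_j^*(t')\le\psi_j(\beta)+\delta .$$
By convexity,
$$\psi_j(0)-\psi_j(-\beta)\le\psi_j(\beta)-\psi_j(0)\le\frac{\beta\mu_j}{2\eta_j}.$$
Therefore $\Delta_j\le2\delta+\beta\mu_j/(2\eta_j)=\delta\Gamma_j\mu_j/2\le\delta\Gamma_jd_j(c_j)$. This proves (i).

***Step 3: amplification forces flattening.*** For each $j\ge1$ we find $a_j\in\mathbb R^n$ such that
$$|a_j|\le1/\varepsilon_j,\qquad |a_j^\top(y-y')|\le1\quad\text{for all }y,y'\in K_j, \tag{9}$$
$$a_j^\top(c_{j-1}-c_j)=\frac1{4\eta_j}\qquad\text{if }\eta_j<1/2. \tag{10}$$

If $\eta_j=1/2$, take $a_j=0$. Otherwise $s_j(c_j)=s_j^*+\mu_j/2$. Extend $s_j$ to a convex $1$-Lipschitz function on $\mathbb R^n$ by $x\mapsto\min_{y\in W}(s_j(y)+|x-y|)$. By the optimality condition [15, Thm. 27.4], it has a subgradient $g$ at $c_j$, with $|g|\le1$, such that $g^\top(y-c_j)\ge0$ on $Q_j(\eta_j)$. Put $\omega=g^\top(c_{j-1}-c_j)\ge0$.

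For $y\in K_{j-1}$, the point $(1-\eta_j)y+\eta_jc_{j-1}$ lies in $Q_j(\eta_j)$. Hence
$$g^\top(y-c_j)\ge-2\eta_j\omega\qquad\text{on }K_{j-1}.$$
At a minimizer $y$ of $s_j$ on $K_{j-1}$, the subgradient inequality gives $g^\top(y-c_j)\le-\mu_j/2$. Thus $4\eta_j\omega\ge\mu_j$. For $y\in K_j$, the same inequality gives
$$g^\top(y-c_j)\le\varphi_j-s_j(c_j)=\mu_j/2\le2\eta_j\omega .$$
So $a_j=g/(4\eta_j\omega)$ satisfies (9) and (10).

In the unit-slope class there is a further estimate. Let $i\ge1$, and suppose that $K_i$ contains a ball with center $y$ and radius $r$. Moving from $y$ along the gradient of each affine function defining $s_i$ shows that $s_i(y)+r\le\varphi_i$. Hence $r\le\mu_i$.

By John's theorem [16], a convex body in $\mathbb R^n$ contains an ellipsoid whose $n$-fold dilation about its center contains the body. This applies to $K_i$, which has $c_i$ as an interior point. The shortest semi-axis is at most $\mu_i$, so $K_i$ has width at most $2n\mu_i$ in some direction. We obtain a vector $\tilde a_i$ of length $1/(2n\mu_i)$ that satisfies (9) with $j=i$. In the general class, and for $i=0$, put $\tilde a_i=0$.

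***Step 4: only $n$ directions can be flattened.*** Solving (7) gives
$$\Gamma=\sum_{i=0}^kP_i,\qquad P_i=\frac4{\mu_i}\prod_{j=i+1}^k\frac1{\eta_j}.$$
Fix $i$. Let $A_i=I+\tilde a_i\tilde a_i^\top$, and $A_j=A_{j-1}+a_ja_j^\top$ for $j>i$. The sets $K_j$ are nested and $\operatorname{diam}W=2\sqrt n$, so (9) gives
$$(y-y')^\top A_j(y-y')\le N^2\qquad(y,y'\in K_j,\ j\ge i). \tag{11}$$

For $j>i$ we claim that
$$\frac{\det A_j}{\det A_{j-1}}=1+a_j^\top A_{j-1}^{-1}a_j\ge\frac1{(4N\eta_j)^2}.$$
This is trivial if $\eta_j=1/2$. Otherwise it follows from (10), the Cauchy–Schwarz inequality, and (11) applied to $c_{j-1},c_j\in K_{j-1}$. Multiplying over $j$ yields
$$P_i\le\frac{4(4N)^k}{\mu_i\sqrt{\det A_i}}\sqrt{\det A_k}. \tag{12}$$

Let $i'=i$ if $\tilde a_i\ne0$, and $i'=i+1$ otherwise. Then $A_k-I$ is a sum of outer products of vectors indexed by $j=i',\dots,k$, with lengths at most $1/\varepsilon_j$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A_k$. The min–max principle, applied to the orthogonal complement of the first $l-1$ vectors, gives
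$$\lambda_l\le1+k/\varepsilon_{i'+l-1}^2\le N^2/\varepsilon_{i'+l-1}^2 .$$
Also, $\operatorname{diam}F\le N/\sqrt{\lambda_n}$ by (11). With $E_l=\varepsilon_{i'}\cdots\varepsilon_{i'+l-1}$, it follows that
$$\sqrt{\det A_k}\le\frac{N^n}{E_n},\qquad \sqrt{\det A_k}\,\operatorname{diam}F\le\frac{N^n}{E_{n-1}}. \tag{13}$$

For $l\in\{n-1,n\}$, the quantity $\mu_i\sqrt{\det A_i}\,E_l$ is at least

- $\sigma\,\varepsilon_1\cdots\varepsilon_l$ if $i=0$;
- $\varepsilon_1\cdots\varepsilon_{l+1}$ if $i\ge1$, in the general class;
- $\varepsilon_1\cdots\varepsilon_l/(2n)$ if $i\ge1$, in the unit-slope class.

In every case it is at least $\sigma\varepsilon_{\nu+1}/(2nV)$ for $l=n$, and at least $\sigma/(2nV)$ for $l=n-1$. Inserting these bounds and (13) into (12), and summing over the $q$ values of $i$, proves (ii). ∎

We now define the planner. Let $\bar d_j(t)=\max_{F(t)}d_j(t,\cdot)$, and define the *core* of the funnel by
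$$G(t)=\{x\in W:d_j(t,x)\ge\bar d_j(t)/(2q),\ j=0,\dots,k\}.$$
Choose a maximizer of each slack over $F(t)$, and let $z(t)$ be the average of these $q$ points. Then $d_j(t,z(t))\ge\bar d_j(t)/q$ for all $j$, so the compact convex set $G(t)$ is nonempty.

Sample at the times $t_l=l\tau$, where
$$\tau=\frac{\varepsilon_{\nu+1}}{8q\Lambda V}. \tag{14}$$
Choose $p_{-1}=p_0\in G(0)$, and let $p_{l+1}$ be the projection of $p_l$ onto $G(t_{l+1})$. Let $\chi(\theta)=3\theta^2-2\theta^3$ on $[0,1]$, and $\chi=1$ on $[1,\infty)$. The planned reference is
$$p(t)=p_{l-1}+\chi\Big(\frac{t-t_l}\tau\Big)(p_l-p_{l-1}),\qquad t\in[t_l,t_{l+1}]. \tag{15}$$
It is causal and continuously differentiable. Each sample requires $2k+2$ convex programs in $n$ variables.

**Lemma 2.** Under Assumption 2, we have $d_j(t,p(t))\ge2\tau$ for all $t\ge0$ and $j=0,\dots,k$. Moreover, $|\dot p|\le4q\Lambda V$, and $|\ddot p|\le128q^2\Lambda^2U$ almost everywhere.

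*Proof.* Take $c,\Gamma,z,\bar d_j$ at time $t_l$, and put $\beta=\tau\Gamma$. By Lemma 1(ii),
$$\beta\le\frac1{8q},\qquad \beta\operatorname{diam}F(t_l)\le\frac{\varepsilon_{\nu+1}}{8q}.$$
Note that $\bar d_j\ge d_j(t_l,c)\ge1/\Gamma$. For $t\in[t_l,t_{l+2}]$, (6) therefore gives
$$d_j(t,p_l)\ge\frac{\bar d_j}{2q}-2\beta\bar d_j\ge\frac1{4q\Gamma}\ge2\tau .$$
The first claim follows by concavity.

To bound the step, let $y\in F(t_{l+1})$ and $\tilde y=(y+\beta c)/(1+\beta)$. By (6) and concavity,
$$d_j(t_l,\tilde y)\ge d_j(t_{l+1},y)/(1+\beta)\qquad\text{for every }j.$$
Hence $\tilde y\in F(t_l)$, and $\bar d_j(t_{l+1})\le(1+\beta)\bar d_j$.

Now put $\alpha=(2q+1)\beta\le1$ and $p'=(1-\alpha)p_l+\alpha z$. Then
$$d_j(t_{l+1},p')\ge\frac{(1+\alpha)\bar d_j}{2q}-\beta\bar d_j=\frac{(1+\beta)\bar d_j}{2q},$$
so $p'\in G(t_{l+1})$. Since $q\ge2$, we obtain
$$|p_{l+1}-p_l|\le\alpha\operatorname{diam}F(t_l)\le\varepsilon_{\nu+1}/3 .$$
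The derivative bounds follow from (14), (15), $|\chi'|\le3/2$ and $|\chi''|\le6$. ∎

**Remark 2.** In [3], each coordinate has its own hard and soft interval. After rescaling, planning one coordinate is a unit-slope problem with $n=1$, so $V=1$ and $U=1/\varepsilon_1$. The growth of the speed as the margins shrink does not occur in that setting.

### B. Funnel-Based Controller Design

**Step I.** Join the initial state to the planned reference. With $T_0=\min\{T,\ h_0/(2+2|v(0)|)\}$, set
$$\xi(t)=\big(1-\chi(t/T_0)\big)\big(x(0)+tv(0)\big)+\chi(t/T_0)\,p(t). \tag{16}$$

**Step II.** Put $\rho=\min\{\tau,h_0/4\}$ and $e=x-\xi$. For any gain $\kappa>0$, apply
$$w=\frac{\dot e+e}{\rho},\qquad u=-\frac{\kappa\,w}{1-|w|^2}. \tag{17}$$

Neither step uses $M$ or $H$.

### C. Stability Analysis

The tube around the reference is very narrow, but its radius does not enter the input bound.

**Lemma 3.** Let Assumptions 1 and 2 hold, and let $h_0>0$ and $\tau\in(0,1]$. Let $p$ be any curve in $W$ with Lipschitz derivative such that $s_0(t,p(t))\le-2\tau$, $|\dot p|\le V_p$ and $|\ddot p|\le U_p$. Then the closed loop (1), (16), (17) has a global solution. It satisfies $s_0(t,x(t))<0$ for $t\ge0$, $|x(t)-p(t)|<\tau$ for $t\ge T$, and
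$$|v|\le C(1+V_p),\qquad |u|\le C(1+V_p^2+U_p).$$
Here $C$ depends only on $n$, $T$, $h_0$, $v(0)$ and the plant.

*Proof.* The value of $C$ may change from line to line.

***Phase I.*** Since $s_0\ge0$ on $\partial W$, a point with $s_0\le-a<0$ has distance at least $a$ from $\partial W$. For $t\le T_0$, the point $x(0)+tv(0)$ thus lies in $W$ and has $s_0\le-h_0/2$ at time $t$. By convexity, $s_0(t,\xi(t))\le-2\rho$ for all $t$.

Differentiating (16) gives $|\dot\xi|\le C(1+V_p)$ and $|\ddot\xi|\le C(1+V_p+U_p)$. Also $e(0)=\dot e(0)=0$, so there is a maximal solution in the open set $\{|w|<1\}$.

***Phase II.*** Along this solution, $\dot e=-e+\rho w$ implies $|e|<\rho$ and $|\dot e|<2\rho$. Hence $x\in W$, $s_0(t,x)<-\rho$ and $|v|\le C(1+V_p)$. Moreover,
$$\rho\dot w=M^{-1}u+\Psi,\qquad \Psi=\dot e-\ddot\xi-M^{-1}H,$$
and $|\Psi|\le\bar\Psi:=C(1+V_p^2+U_p)$.

Let $\lambda>0$ be a lower bound for the eigenvalues of $M^{-1}$ on $W$. Almost everywhere,
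$$\rho\,w^\top\dot w\le|w|\,(\bar\Psi-\lambda|u|).$$
Thus $|w|$ decreases whenever $|u|>\bar\Psi/\lambda$. Since $|u|$ is an increasing function of $|w|$ and $u(0)=0$, we get $|u|\le\bar\Psi/\lambda$ throughout.

***Phase III.*** The state is bounded and $|w|$ stays bounded away from $1$, so the solution is global. For $t\ge T$ we have $\xi=p$, which gives $|x-p|<\tau$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, let $0<\varepsilon_1\le\dots\le\varepsilon_k\le1$, and let $h_0>0$. The planner (14)–(15) and the feedback (16)–(17) ensure (4), and
$$|v(t)|\le CV,\qquad |u(t)|\le CU\qquad\text{for all }t\ge0 .$$
The constant $C$ depends only on $n$, $k$, $\sigma$, $T$, $h_0$, $v(0)$ and the plant. In particular, it is independent of the margins.

*Proof.* Lemma 2 supplies the hypotheses of Lemma 3. For $t\ge T$ we get $d_j(t,x(t))>2\tau-\tau>0$. The bounds follow because $1\le V^2\le U$. ∎

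## IV. Worst-Case Examples

The following lower bounds concern all curves. They therefore apply to controllers that know the plant and the entire future.

**Theorem 2.** Let $0<\varepsilon_1\le\dots\le\varepsilon_k\le1/64$ and $\gamma=256^{-n}/4$. In each of the two classes there are constraints satisfying Assumption 2, with $\sigma=1$ and $K_0(t)=W$, such that the following hold for every $T$ and every curve $x$ with locally Lipschitz derivative.

(i) If $x(t)$ is priority consistent for all $t\ge T$, then $\sup|\dot x|\ge\gamma V$ and $\operatorname{ess\,sup}|\ddot x|\ge\gamma V^2$.

(ii) If $x(t)\in F(t)$ for all $t\ge T$, then in addition $\operatorname{ess\,sup}|\ddot x|\ge\gamma U$.

Each soft constraint function is a maximum of at most two affine functions of $x$, with smooth periodic coefficients.

For the unit mass $\ddot x=u$, both orders in Theorem 1 are thus optimal.

*Proof.* Take $s_0=\|x\|_\infty-1$. Fix a smooth periodic function $\vartheta$ with $|\vartheta|\le1$, $|\dot\vartheta|\le1$, and $\vartheta(t)=t$ for $|t|\le1/2$. After shifting time by a multiple of the period, we may assume that the hypothesis on $x$ holds on $[-1,1]$. Every level not specified below is $s_j=x_1-2$. We use the inequality
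$$|x(t-h)-2x(t)+x(t+h)|\le h^2\operatorname{ess\,sup}|\ddot x|. \tag{18}$$

***Case I: $\nu=0$.*** Here $n=1$, $V=1$ and $U=1/\varepsilon_1$. Take $s_1=|x-1-\vartheta(t)|$. For $|t|\le1/2$, consistency forces $|x(t)-\min\{1,1+t\}|\le\varepsilon_1$. With $h=4\varepsilon_1$ we obtain
$$x(-h)\le1-3\varepsilon_1,\qquad x(0)\ge1-\varepsilon_1,\qquad x(h)\le1 .$$
The peak speed is at least $1/2$. By (18), the peak acceleration is at least $1/(16\varepsilon_1)$.

***Case II: $\nu\ge1$.*** Put $m=\min\{k,\nu\}$, $b_j=16\varepsilon_j\le1/4$ for $j\le m$, and $B=b_1\cdots b_m=16^m/V$. With the abbreviation $x_0=\vartheta(t)x_m$, define
$$f_j=2+b_j|x_j|-x_{j-1}\quad(1\le j<m),\qquad f_m=2-x_{m-1}.$$
If $k>\nu$, define also $f_{m+1}=2-x_m$. In the general class, take $s_j=f_j/4$.

In the unit-slope class the coordinate $x_n$ is still unused, and we take
$$s_j=f_j/4+\alpha_j(1+x_n),\qquad \alpha_j=\sqrt{1-|\nabla f_j|^2/16}.$$
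Here $|\nabla f_j|^2\le2$ has the same value on each affine piece. Only $\alpha_1$ depends on time, and $|\dot\alpha_1|\le1/8$. In both classes Assumption 2 holds, and these $s_j$ are positive on $W$.

*Proof of (i).* Let $x$ be consistent at time $t=\varsigma B$, where $\varsigma=\pm1$. The comparison points below differ from $x$ only in the first $m$ coordinates.

For $1\le j<m$, replacing $x_j$ by $0$ leaves $f_1,\dots,f_{j-1}$ unchanged and lowers $f_j$ by $b_j|x_j|$. By (3), $b_j|x_j|\le4\varepsilon_j$, that is, $|x_j|\le1/4$.

Next put $\theta=1-\varsigma x_m\in[0,2]$, and define
$$y_m=\varsigma,\qquad y_j=x_j+\theta\,b_{j+1}\cdots b_m\quad(1\le j<m).$$
Then $y\in W$. The second formula also holds for $j=0$, because $y_0-x_0=\theta B$. Consequently $f_j(y)\le f_j(x)$ for $j<m$, while $f_m(y)=f_m(x)-\theta b_m$. By (3), $\theta\le1/4$.

We have shown that $x_m(-B)\le-3/4$ and $x_m(B)\ge3/4$. The peak speed is therefore at least $3/(4B)$. Since $x_m(3B)\le1$, (18) with $t=B$ and $h=2B$ gives a peak acceleration of at least $5/(16B^2)$. This proves (i).

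*Proof of (ii).* If $k\le\nu$, then $U=V^2$ and (i) suffices. So let $k>\nu=m$.

In the unit-slope class, lowering $x_n$ to $-1$ increases none of $s_1,\dots,s_{m+1}$. By induction, the thresholds $\varphi_1,\dots,\varphi_{m+1}$ equal those of the functions $f_j/4$, and every point of $F$ satisfies $f_j/4\le\varphi_j$ for these $j$. It thus suffices to treat $s_j=f_j/4$.

For $|t|\le1/2$, put $r_0=|t|-tx_m\ge0$, and $r_j=1/4-x_j$ for $1\le j<m$. We claim that (2) imposes successively
$$b_j|x_j|+r_{j-1}\le b_j/4\quad(1\le j<m),\qquad r_{m-1}\le b_m/4. \tag{19}$$
Each left side differs from the corresponding $f_j$ by a term independent of $x$. The earlier inequalities give $b_ir_i\ge r_{i-1}\ge0$ for $1\le i<j$, so the $j$th left side is nonnegative on $K_{j-1}$. It vanishes at a point with $r_0=\dots=r_{j-1}=0$ and, if $j<m$, $x_j=0$. Such a point exists and lies in $K_{j-1}$. Since $4\varepsilon_j=b_j/4$, the claim follows by induction.

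By (19), $r_0\le B/4$ on $K_m$. Conversely, every $x_m\in[-1,1]$ with $r_0\le B/4$ occurs in $K_m$: choose $r_j=r_{j-1}/b_j\in[0,1/4]$ for $1\le j<m$. Hence
$$X(t):=\max_{K_m(t)}x_m=\begin{cases}1,&t\ge-B/8,\\[2pt] B/(4|t|)-1,&t<-B/8.\end{cases}$$

Level $m+1$ forces $X-\zeta\le x_m\le X$, where $\zeta=4\varepsilon_{m+1}$. Take $t_*=-B/8$ and $h=\zeta B/2$. Then
$$x_m(t_*-h)\le\frac{1-4\zeta}{1+4\zeta}\le1-4\zeta,\qquad x_m(t_*)\ge1-\zeta,\qquad x_m(t_*+h)\le1 .$$
The second difference is at most $-2\zeta$. By (18),
$$\operatorname{ess\,sup}|\ddot x|\ge\frac8{\zeta B^2}=2\cdot256^{-m}\,U\ge\gamma U .\qquad∎$$

**Remark 3.** For a planar point mass with unit-slope constraints and a common margin $\varepsilon$, the optimal worst-case input has order $\varepsilon^{-2}$ for one soft level. It has order $\varepsilon^{-3}$ for two levels, and for any larger fixed number.

## V. Conclusions

A hierarchy of moving convex constraints satisfying Assumption 2 can be enforced on an unknown Euler–Lagrange system, with exact recovery of each level whenever its margin is available. For fixed $n$ and $k$, the optimal worst-case speed and input have the orders (5). Knowing the plant or the future does not improve these orders.

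Several limits remain. For $k>\nu\ge1$, the factor $1/\varepsilon_{\nu+1}$ is proved necessary for staying in $F$, but not for priority consistency alone. The constant $\Lambda$ grows rapidly with $k$, and the sampling period (14) is correspondingly small. The Appendix removes the dependence of the input bound on $k$, with a weaker guarantee and a larger exponent that we do not claim to be sharp.

## Appendix: A Bound Independent of the Number of Levels

**Theorem 3.** Under the hypotheses of Theorem 1, there is a causal planner for which the feedback (16)–(17) has the following properties.

- The hard constraint holds for all $t\ge0$.
- For $t\ge T$, the position satisfies (3) with $2\varepsilon_j$ in place of $\varepsilon_j$.
- For all $t\ge0$, $|u(t)|\le C\varepsilon_1^{-(n+1)(2n+1)}$.

The constant $C$ depends only on $n$, $\sigma$, $T$, $h_0$, $v(0)$ and the plant. It does not depend on $k$.

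*Proof.* Put
$$\mu=\sigma\varepsilon_1/2,\qquad L=1+2\sqrt n/\mu,\qquad r=\varepsilon_1/(7L^n).$$
Then $5r\le\sigma/2$, and $1/r\le C\varepsilon_1^{-n-1}$. Replace $s_0$ by $s_0+5r$. Assumption 2 still holds, with $\sigma/2$ in place of $\sigma$. A tilde marks the objects of this tightened problem, including its reference $\tilde p$ from (15).

***Step 1: an error bound.*** Fix a time and $a>0$. Suppose that $y\in W$ has $\tilde d_i(y)\ge-a$ for all $0\le i<j$. We claim that
$$\operatorname{dist}(y,\tilde K_{j-1})\le a(L^n-1). \tag{20}$$
For each $i$ there is $z_i\in\tilde K_{i-1}$ with $\tilde d_i(z_i)\ge\mu$, where $\tilde K_{-1}=W$. Select at most $n$ indices $i_1<i_2<\dots<j$. We restore the corresponding constraints in this order.

Suppose that $y'\in W$ satisfies the first $l-1$ of them and $|y'-y|\le a(L^{l-1}-1)$. Then $\tilde d_{i_l}(y')\ge-a'$, where $a'=aL^{l-1}$. Move $y'$ toward $z_{i_l}$ by the fraction $a'/(a'+\mu)$. By concavity, the new point satisfies the first $l$ selected constraints. It has moved by at most $2\sqrt n\,a'/\mu=a'(L-1)$, so it lies within $a(L^l-1)$ of $y$.

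Now consider the convex sets $\{x\in W:\tilde d_i(x)\ge0\}$, $i<j$, together with the closed ball of radius $a(L^n-1)$ about $y$. Any $n+1$ or fewer of them have a common point. If the ball is among them, this was just shown. Otherwise they all contain $\tilde K_{j-1}$. By Helly's theorem [16], a finite family of convex sets in $\mathbb R^n$ with this property has a common point. This proves (20).

***Step 2: consistency is robust.*** Let $\tilde x\in\tilde F(\tilde t)$, $|t-\tilde t|\le2r$, and $x\in W$ with $|x-\tilde x|\le2r$. Then
$$s_i^+(t,x)\le\tilde\varphi_i(\tilde t)+4r\qquad(1\le i\le k).$$
Suppose that $y\in K_0(t)$ satisfies the premise of (3). Then $\tilde d_i(\tilde t,y)\ge-7r$ for all $0\le i<j$. By (20),
$$s_j(t,y)\ge\tilde s_j^*(\tilde t)-7r(L^n-1)-2r .$$
Since $\tilde\varphi_j\le(\tilde s_j^*)^++\varepsilon_j$, we conclude that
$$s_j^+(t,x)-s_j^+(t,y)\le\varepsilon_j+7rL^n\le2\varepsilon_j .$$

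***Step 3: shortening the reference.*** Put $p=\tilde p(0)$ on $[0,r]$. At time $lr$, $l\ge1$, the arc $\tilde p([(l-1)r,lr])$ is known. Choose points $y_0,\dots,y_J$ on this arc such that
$$y_0=\tilde p((l-1)r),\qquad y_J=\tilde p(lr),\qquad |y_{i+1}-y_i|\le r,$$
with $J\ge1$ minimal. By minimality, the points of even index are pairwise more than $r$ apart. A volume comparison in $W$ gives $J\le C_nr^{-n}$, however long the arc is. Here $C_n$ depends only on $n$.

On $[lr,(l+1)r]$, let $p$ traverse the $J$ segments in order, each in time $r/J$ with the profile $\chi$. Then
$$|\dot p|\le\tfrac32C_nr^{-n},\qquad |\ddot p|\le6C_n^2r^{-2n-1}.$$
Each $p(t)$ is within $r$ of a point $\tilde p(\tilde t)\in\tilde F(\tilde t)$ with $|t-\tilde t|\le2r$. In particular, $s_0(t,p(t))\le-2r$.

Apply Lemma 3 to the original constraints, with $\tau=r$. It gives the hard constraint, the bound $|u|\le Cr^{-2n-1}$, and $|x(t)-p(t)|<r$ for $t\ge T$. Step 2 then gives (3) with tolerances $2\varepsilon_j$. ∎
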